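\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Logarithmic complete monotonicity and sharp tail ratio properties of Student's family of distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f_p$ and $G_p$ be the density and tail function of Student's distribution with $p$ degrees of freedom. Pinelis proved that $G_q/G_p$ decreases on $[0,\infty)$ when $0<p<q\le\infty$, which amounts to the decrease of the Mills ratio $G_p(x)/f_p(x)$ in $p$. We extend this to derivatives of all orders: for every $x\ge0$, the Mills ratio is logarithmically completely monotone in $p>0$. We also show that $G_q/G_p^\alpha$ decreases on $[0,\infty)$ if and only if $\alpha\le f_q(0)/f_p(0)$, a number greater than $1$, and that $G_p(v)/G_p(u)$ is log-convex in $p$ for $0\le u<v$. On the other hand, the total positivity of order $2$ expressed by Pinelis's theorem does not extend to order $3$.
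\end{abstract}

\noindent\emph{AMS subject classifications:} Primary 60E15; secondary 26A48, 62E15.

\noindent\emph{Keywords:} Student's distribution, monotone tail ratio, hazard rate, Mills ratio, complete monotonicity, total positivity.

\section{Summary and discussion}

For real $p>0$, write
\begin{gather*}
f_p(x):=\frac{\Gamma\left(\frac{p+1}2\right)}{\sqrt{\pi p}\,\Gamma\left(\frac p2\right)}\Big(1+\frac{x^2}p\Big)^{-(p+1)/2},\\
G_p(x):=\int_x^\infty f_p(u)\dd u,\qquad h_p(x):=\frac{f_p(x)}{G_p(x)}
\end{gather*}
for the density, tail function and hazard rate of Student's distribution with $p$ degrees of freedom. The index $p=\infty$ refers to the standard normal limit. The reciprocal $1/h_p$ is the Mills ratio. The words ``increasing'' and ``decreasing'' are used in the strict sense.

Pinelis \cite[Theorem 1.1]{pin} established the monotone tail ratio property
\begin{equation}\label{mtr}
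G_q/G_p\ \text{ is decreasing on $[0,\infty)$ whenever $0<p<q\le\infty$.}
\end{equation}
Its consequence $G_q(x)<G_p(x)$ for $x>0$ is older in the case of integer degrees of freedom; see Dunn \cite{dunn}, who credits a proof to Mickey. The results of \cite{pin} were applied in \cite{close} to the distances between Student distributions. Ley and Neven \cite{ley} studied the monotonicity of $f_p(0)$ and of its multivariate analogues. Recently Derbazi \cite[Example 2.5]{derbazi} recovered the hazard rate ordering behind \eqref{mtr} from a general criterion for unimodal likelihood ratios.

These monotonicity results are all of first order in $p$. Indeed, $(\ln(G_q/G_p))'=h_p-h_q$, so \eqref{mtr} is a statement about the sign of $\partial_p\ln h_p(x)$. Our main result determines the signs of all the derivatives.

Recall that a smooth function $\phi$ on $(0,\infty)$ is completely monotone (CM) if $(-1)^n\phi^{(n)}\ge0$ for all $n\ge0$. A positive function $\phi$ is logarithmically completely monotone (LCM) if $-(\ln\phi)'$ is CM. Every LCM function is CM, and by Bernstein's theorem the CM functions are the Laplace transforms of nonnegative measures on $[0,\infty)$; see \cite{ssv}.

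\begin{theorem}\label{th:lcm}
For every $x\ge0$, the Mills ratio $1/h_p(x)$ is LCM in $p\in(0,\infty)$, and
\begin{equation}\label{signs}
(-1)^{n-1}\,\partial_p^n\ln h_p(x)>0\quad\text{for all $p\in(0,\infty)$ and $n=1,2,\dots$}
\end{equation}
More precisely, there is a continuous function $k_x$ on $[0,\infty)$, with $0<k_x(t)<3$ for $t>0$, such that
\begin{equation}\label{rep}
\partial_p\ln h_p(x)=\frac12\int_0^\infty e^{-pt/2}k_x(t)\dd t\quad\text{for all $p\in(0,\infty)$.}
\end{equation}
\end{theorem}

The case $n=1$ of \eqref{signs} gives \eqref{mtr}. For $x=0$, the theorem is a statement of a classical kind about a ratio of gamma functions; cf.\ \cite{bustoz}. Complete monotonicity in $p$ of expressions like $(1+x^2/p)^{(p+1)/2}$ was studied by Alzer and Berg \cite{alzer}. The well-known complete monotonicity of the normal Mills ratio (see \cite{gasull}) concerns the variable $x$ and is a different property.

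The second theorem strengthens \eqref{mtr} in two further directions. The comparison in its first part is known in reliability theory as relative ageing \cite{sengupta}.

\begin{theorem}\label{th:haz}\
\begin{enumerate}[(i)]
\item If $0<p<q\le\infty$, then $h_q(x)/h_p(x)$ is increasing in $x\in[0,\infty)$, from
\[
\alpha_{p,q}:=f_q(0)/f_p(0)>1
\]
to the limit $q/p$.
\item For every $x>0$, the hazard rate $h_p(x)$ is strictly concave in $p\in(0,\infty)$.
\end{enumerate}
\end{theorem}

In terms of the tails, one obtains the following.

\begin{corollary}\label{cor:tails}
Let $0<p<q\le\infty$.
\begin{enumerate}[(i)]
\item For real $\alpha$, the ratio $G_q/G_p^\alpha$ is decreasing on $[0,\infty)$ if and only if $\alpha\le\alpha_{p,q}$. It is increasing there if and only if $\alpha\ge q/p$.
\item For all $x>0$,
\[
\big(2G_p(x)\big)^{q/p}<2G_q(x)<\big(2G_p(x)\big)^{\alpha_{p,q}},
\]
where the lower bound is $0$ if $q=\infty$. Both exponents are best possible.
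\item If $0\le u<v<\infty$, then the function $r\mapsto G_r(v)/G_r(u)$ is decreasing and strictly log-convex on $(0,\infty)$.
\end{enumerate}
\end{corollary}

Thus \eqref{mtr} is the case $\alpha=1$ of part (i), and that exponent is never the optimal one.

Theorem~\ref{th:lcm} also yields determinant inequalities of every order. A kernel is totally positive of order $n$ if all its minors of size at most $n$, formed with increasing arguments, are nonnegative. It is strictly so if these minors are positive \cite{karlin}.

\begin{corollary}\label{cor:tp}
For every $x\ge0$ and $\alpha>0$, the function $p\mapsto h_p(x)^{-\alpha}$ is CM, and the kernel $(p,q)\mapsto h_{p+q}(x)^{-\alpha}$ on $(0,\infty)^2$ is strictly totally positive of all orders.
\end{corollary}

As observed in \cite{pin}, property \eqref{mtr} says that the kernel $(p,s)\mapsto G_p(-s)$ is strictly totally positive of order $2$ for $s\le0$. One might therefore seek a higher-order version of \eqref{mtr} in the larger minors of this kernel, or in the higher derivatives of the logarithm of the tail ratio. Both of these extensions fail at order $3$, which is why Theorem~\ref{th:lcm} is stated for the Mills ratio.

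\begin{proposition}\label{prop}\
\begin{enumerate}[(i)]
\item The kernel $(p,s)\mapsto G_p(-s)$ on $(0,\infty)\times(-\infty,0]$ is not totally positive of order $3$.
\item For each $p\in(0,\infty)$, one has $\partial_p^3h_p(x)<0$ for all sufficiently large $x$. Hence $r\mapsto G_r(v)/G_r(u)$ is not LCM if $u$ is sufficiently large and $v>u$.
\item For each $p\in(0,\infty)$ and $n\ge2$, the left-hand side of \eqref{signs} is decreasing in $x$ for all sufficiently large $x$. So Theorem~\ref{th:haz}(i), which corresponds to $n=1$, does not extend to any $n\ge2$.
\end{enumerate}
\end{proposition}

To prove Theorem~\ref{th:lcm}, we write the Mills ratio as a Laplace transform in the degrees of freedom. The function $k_x$ then solves a Volterra equation, as in the standard criterion for infinite divisibility on the half-line \cite[Chapter III]{steutel}. The main task is to show that the solution is positive. For $x>1/2$ this follows from a bound on the variation of the kernel of the equation. For $x\le1/2$ we show instead that the contribution of the density $f_p$ to $k_x$ dominates any negative contribution of the tail $G_p$.

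\section{Proofs}

Throughout, put
\[
a:=p/2,\qquad y:=x^2/2.
\]
For functions on $[0,\infty)$, let $*$ denote convolution and let $\hat g(a):=\int_0^\infty e^{-at}g(t)\dd t$. We write $tg$ for the function $t\mapsto tg(t)$. In this notation, \eqref{rep} reads $\partial_a\ln h_p(x)=\hat k_x(a)$.

Let $S:=2G_p(x)$, regarded as a function of $(a,y)$. For $y>0$, let
\begin{equation}\label{F}
F:=-\partial_yS=\frac{2f_p(x)}x=\frac{\Gamma(a+\frac12)}{\sqrt{\pi ay}\,\Gamma(a)}\Big(1+\frac ya\Big)^{-a-1/2},
\end{equation}
and
\[
M:=\frac SF=\frac x{h_p(x)},\qquad N:=\frac a{a+y}\,M,\qquad \beta:=1+\frac1{2y}.
\]

Fix $y>0$, and let $Z$ be a random variable with the gamma density $\gamma(z):=\sqrt{y/\pi}\,z^{-1/2}e^{-yz}$, $z>0$. For $t\ge0$ and $z>0$, let $w=w(t,z)\in(0,z]$ be the root of
\begin{equation}\label{w}
w+\ln w=z+\ln z-t.
\end{equation}
Define
\[
W_t:=w(t,Z),\qquad U(t):=\E\frac1{1+W_t},\qquad A:=U(0),\qquad m:=U'+yU,
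\]
and also
\[
\varphi(w):=\frac w{(1+w)^3},\qquad \omega(z):=\frac y{1+z}+\frac{1-z}{2(1+z)^2}.
\]

The proof of Theorem~\ref{th:lcm} uses three lemmas.

\begin{lemma}\label{lem:rep}
For every $y>0$, one has $0<U'\le4/27$, the function $m$ is bounded and continuously differentiable on $[0,\infty)$, and
\begin{equation}\label{NM}
N=A+\widehat{U'},\qquad M=A+\hat m.
\end{equation}
Moreover, $A=x/h_\infty(x)$, $\partial_aN<0$, $1/\beta<N<1$, and
\begin{align}
m'(t)&=\E\big[\omega(Z)\varphi(W_t)\big],\label{m'}\\
2m(0)&=y^2+\tfrac12y+\big(\tfrac14+y-y^2\big)A.\label{m0}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{F},
\[
M=\int_y^\infty\Big(\frac yu\Big)^{1/2}\Big(\frac{a+y}{a+u}\Big)^{a+1/2}\dd u.
\]
The substitution $a+u=(a+y)e^v$ gives
\begin{equation}\label{Nint}
N=a\int_0^\infty e^{-av}\Big(1+\frac{a(1-e^{-v})}y\Big)^{-1/2}\dd v.
\end{equation}
Since $\E e^{-sZ}=(1+s/y)^{-1/2}$ for $s\ge0$, this means that
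\[
N=a\E\int_0^\infty\exp\big\{-a\big(v+Z(1-e^{-v})\big)\big\}\dd v.
\]
Put $t=v+Z(1-e^{-v})$. Then $Ze^{-v}=W_t$ and $\mathrm dt=(1+W_t)\dd v$. Hence $N=a\hat U$.

By \eqref{w},
\begin{equation}\label{dw}
\partial_tw=-\frac w{1+w}=-\frac z{1+z}\,\partial_zw.
\end{equation}
So the first two $t$-derivatives of $1/(1+w)$ are bounded and continuous, $U$ is twice continuously differentiable, and $U'(t)=\E\varphi(W_t)\in(0,4/27]$. Integration by parts gives $N=A+\widehat{U'}$, and then $M=N+y\hat U=A+\hat m$. Letting $a\to\infty$ identifies $A$. It also follows that $\partial_aN<0$ and $A<N<U(\infty)\le1$. By Jensen's inequality, $A\ge1/(1+\E Z)=1/\beta$.

Next, $\big(z\gamma(z)/(1+z)\big)'=(\omega(z)-y)\gamma(z)$. Using \eqref{dw} and integrating by parts, with vanishing boundary terms, one has
\[
U''(t)=-\int_0^\infty\frac{z\gamma(z)}{1+z}\,\partial_z\big[\varphi(w(t,z))\big]\dd z=\E\big[(\omega(Z)-y)\varphi(W_t)\big].
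\]
This proves \eqref{m'}.

Finally, let $A_j:=\E(1+Z)^{-j}$, so that $A_0=1$ and $A_1=A$. Integrating the derivative of $z(1+z)^{-j}\gamma(z)$ over $(0,\infty)$ gives
\[
jA_{j+1}=(j-\tfrac12-y)A_j+yA_{j-1}.
\]
The cases $j=1,2$, together with $m(0)=A_2-A_3+yA$, yield \eqref{m0}.
\end{proof}

\begin{lemma}\label{lem:var}
If $y\ge1/8$, then for all $t\ge0$
\[
\int_0^t|m'(s)|\dd s+t\,|m'(t)|<m(0).
\]
\end{lemma}

\begin{proof}
By \eqref{m'}, the left-hand side is at most $\E\big[|\omega(Z)|\,\Xi(t,Z)\big]$, where, with $w=w(t,z)$,
\begin{align*}
\Xi(t,z)&:=\int_0^t\varphi(w(s,z))\dd s+t\varphi(w)\\
&=\frac z{1+z}-\frac w{1+w}+t\varphi(w)\le\frac z{1+z}+(t-1)\varphi(w).
\end{align*}
Since $\ln r-1\le e^{-2}r$ for $r>0$, equation \eqref{w} gives $t-1\le z+e^{-2}z/w$. Maximizing over $w$, we get
\[
(t-1)\varphi(w)\le z\,\frac{w+e^{-2}}{(1+w)^3}\le\frac{4z}{27(1-e^{-2})^2}<\frac z5.
\]
Therefore
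\begin{equation}\label{Xi}
\Xi(t,z)\le\frac{z(6+z)}{5(1+z)}.
\end{equation}

For $z\ge0$, the three polynomials
\begin{align*}
4(1+z)^3-(5-3z)z(6+z)&=7z^3+(25z^2-18z+4),\\
4(1+z)^3+(5-3z)z(6+z)&=z(z^2-z+42)+4,\\
9(1+z)^2-5z(6+z)&=(2z-3)^2
\end{align*}
are nonnegative, because the two quadratics in parentheses have negative discriminants. Combine these inequalities with \eqref{Xi} and the decomposition
\[
\omega(z)=\frac{5-3z}{8(1+z)^2}+\frac{y-\frac18}{1+z}
\]
to obtain
\[
|\omega(z)|\,\Xi(t,z)\le\tfrac1{10}+\tfrac9{25}\big(y-\tfrac18\big)=0.055+0.36\,y.
\]

It remains to check that $m(0)>0.055+0.36\,y$. The law of $yZ$ does not depend on $y$, so $A=\E(1+Z)^{-1}$ increases with $y$. From $1/\sqrt{2\pi}<0.4$ and $e^{1/8}>9/8$ one gets $G_\infty(\frac12)>0.3$ and $f_\infty(\frac12)<0.4\cdot\frac89$. Thus for $y\ge1/8$
\[
A\ge\frac{G_\infty(\frac12)}{2f_\infty(\frac12)}>\frac{27}{64}>0.42.
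\]
If $y\ge1$, then $m(0)>yA>0.42\,y>0.055+0.36\,y$. If $1/8\le y\le1$, then the coefficient of $A$ in \eqref{m0} is positive, and $A>0.4$ gives
\[
m(0)>0.05+0.45\,y+0.3\,y^2>0.055+0.36\,y.\qedhere
\]
\end{proof}

The third lemma concerns the density. For $0\le y\le1/2$, let
\[
\chi_y(t):=\frac1{1+e^{-t/2}}-\int_0^ye^{-ut}\dd u-\big(\tfrac12-y\big)e^{-yt},\qquad t\ge0.
\]
Direct inspection shows that
\begin{equation}\label{chi}
\chi_y(0)=0,\qquad \chi_y'>0,\qquad \chi_y<1,\qquad \partial_y\chi_y(t)=\big(\tfrac12-y\big)te^{-yt}\ge0.
\end{equation}

\begin{lemma}\label{lem:dens}
For $0\le y\le1/2$, one has $\partial_a\ln f_p(x)=\hat\chi_y(a)$ and
\[
f_p(x)=f_\infty(x)\big(1-\hat\nu_y(a)\big),
\]
where $\nu_y(t)$ is jointly continuous in $(y,t)$ and
\[
\nu_y\ge0,\qquad \int_0^\infty\nu_y(t)\dd t\le1,\qquad t\nu_y(t)\le\chi_y(t).
\]
\end{lemma}

\begin{proof}
With $\psi:=\Gamma'/\Gamma$, one has
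\[
\partial_a\ln f_p(x)=\psi\big(a+\tfrac12\big)-\psi(a)-\ln\Big(1+\frac ya\Big)-\frac{\frac12-y}{a+y}.
\]
The Gauss integral for $\psi$, used in the same way in \cite{pin} for $x=0$, gives
\[
\psi\big(a+\tfrac12\big)-\psi(a)=\int_0^\infty\frac{e^{-at}}{1+e^{-t/2}}\dd t.
\]
The first assertion follows.

The rest adapts a familiar argument for the monotonicity of certain self-decomposable densities; cf.\ \cite[Chapter V]{steutel}. The function $\lambda_y(t):=\chi_y(t)/t$ extends to a bounded continuous function on $[0,\frac12]\times[0,\infty)$. Integrating the first assertion from $a$ to $\infty$ gives $f_p(x)/f_\infty(x)=\exp(-\hat\lambda_y(a))$. Define
\[
\nu_y:=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,\lambda_y^{*j}.
\]
If $C$ bounds $\lambda_y$, then $0\le\lambda_y^{*j}(t)\le C^jt^{j-1}/(j-1)!$. So the series converges locally uniformly in $(y,t)$, and it may be transformed termwise for every $a>0$. Hence $1-\hat\nu_y=\exp(-\hat\lambda_y)$, as required.

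Let $T(t):=1-\int_0^t\nu_y(s)\dd s$. Then $\hat T(a)=a^{-1}\exp(-\hat\lambda_y(a))$, and so $-\partial_a\ln\hat T$ is the Laplace transform of the positive function $1-\chi_y$. Thus $\hat T$ is LCM, and hence CM. By Bernstein's theorem and the uniqueness of Laplace transforms, $T\ge0$.

Differentiating $1-\hat\nu_y=\exp(-\hat\lambda_y)$ in $a$ and inverting the transforms, we get
\[
t\nu_y=\chi_y-\nu_y*\chi_y=\chi_y'*T,
\]
where the second equality uses $\chi_y(0)=0$. The last expression shows that $\nu_y\ge0$. The middle one then gives $t\nu_y\le\chi_y$, and $T\ge0$ gives $\int_0^\infty\nu_y\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lcm}]
It suffices to prove \eqref{rep}, since \eqref{signs} then follows by differentiation under the integral sign.

\emph{Case 1: $x>1/2$, that is, $y>1/8$.} The linear Volterra equation
\begin{equation}\label{volt}
Ak+m*k=tm
\end{equation}
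has a unique continuous solution $k$ on $[0,\infty)$, and $k(0)=0$. Since $m$ is continuously differentiable, so is $k$. Put $\ell:=k-1$. Differentiating \eqref{volt} and using $m(0)+m'*1=m$, we obtain
\begin{equation}\label{ell}
A\ell'+m(0)\ell=tm'-m'*\ell.
\end{equation}
In particular, $\ell(0)=-1$ and $\ell'(0)=m(0)/A>0$. So $|\ell(t)|<1$ for all small $t>0$.

Suppose that $|\ell(t_1)|=1$ for some $t_1>0$, and take the least such $t_1$. Then $|\ell|\le1$ on $[0,t_1]$ and $\ell(t_1)\ell'(t_1)\ge0$. Multiplying \eqref{ell} at $t_1$ by $\ell(t_1)$ gives
\[
m(0)\le t_1|m'(t_1)|+\int_0^{t_1}|m'(s)|\dd s,
\]
which contradicts Lemma~\ref{lem:var}. Hence $0<k<2$ on $(0,\infty)$.

We may now take Laplace transforms in \eqref{volt} for every $a>0$. By \eqref{NM}, the result is $M\hat k=-\partial_aM$. So $\hat k=\partial_a\ln h_p(x)$, and we take $k_x:=k$.

\emph{Case 2: $0\le x\le1/2$.} Let $S_\infty:=2G_\infty(x)$ and $F_\infty(u):=e^{-u}/\sqrt{\pi u}$. Then $\int_0^yF_\infty(u)\dd u=1-S_\infty\le2x/\sqrt{2\pi}<2/5$, so that
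\[
\theta:=\frac{1-S_\infty}{S_\infty}<\frac23.
\]
By Lemma~\ref{lem:dens},
\[
S=1-\int_0^yF_\infty(u)\big(1-\hat\nu_u(a)\big)\dd u=S_\infty\big(1+\hat\sigma(a)\big),
\]
where
\[
\sigma(t):=\frac1{S_\infty}\int_0^yF_\infty(u)\nu_u(t)\dd u.
\]
The function $\sigma$ is continuous and nonnegative. The same lemma and the last relation in \eqref{chi} give
\[
\int_0^\infty\sigma(t)\dd t\le\theta,\qquad t\sigma\le\theta\chi_y.
\]
Since $\chi_y$ is increasing, one also has $\sigma*\chi_y\le\theta\chi_y$. So the continuous functions defined by $g_0:=t\sigma$ and $g_{j+1}:=\sigma*g_j$ satisfy $0\le g_j\le\theta^{j+1}\chi_y$. Therefore the series in
\[
k_x:=\chi_y+\sum_{j\ge0}(-1)^jg_j
\]
converges uniformly, and
\[
\hat k_x=\hat\chi_y+\frac{\widehat{t\sigma}}{1+\hat\sigma}=\partial_a\ln f_p(x)-\partial_a\ln S=\partial_a\ln h_p(x).
\]
Bounding the odd and even terms of the series separately, we find
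\[
\frac15\,\chi_y\le\Big(1-\frac{\theta^2}{1-\theta^2}\Big)\chi_y\le k_x\le\Big(1+\frac\theta{1-\theta^2}\Big)\chi_y\le\frac{11}5\,\chi_y.
\]
By \eqref{chi}, it follows that $0<k_x<3$ on $(0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:haz}]
For $y>0$, put
\[
\kappa:=\frac a{a+y},\qquad R:=\frac1N,\qquad H:=\kappa R=\frac FS=\frac{h_p(x)}x.
\]
In this proof, the subscript $a$ denotes differentiation. One has $\kappa_a=y/(a+y)^2$ and $\kappa_{aa}=-2\kappa_a/(a+y)$. By Lemma~\ref{lem:rep},
\begin{equation}\label{R}
1<R<\beta,\qquad R_a>0,\qquad\text{and hence}\quad H_a>\kappa_a.
\end{equation}

(i) By \eqref{F},
\begin{equation}\label{ric}
\partial_y\ln H=H-\frac1{2y}-\frac{a+\frac12}{a+y}.
\end{equation}
Therefore
\[
\partial_a\partial_y\ln H=H_a-\frac{y-\frac12}{(a+y)^2}>\frac1{2(a+y)^2}>0.
\]
Integrating in $a$ shows that $h_q/h_p$ is increasing on $[0,\infty)$ for $p<q<\infty$. Its value at $0$ is $\alpha_{p,q}$, which exceeds $1$ by \eqref{signs}. Its limit at $\infty$ is $q/p$, because \eqref{R} gives $xh_p(x)=2y\kappa R\to p$ as $x\to\infty$.

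For $q=\infty$, take any finite $r>p$ and write $h_\infty/h_p=(h_\infty/h_r)(h_r/h_p)$. The first factor is nondecreasing and at least $1$, being a pointwise limit of such functions. So the product is increasing, exceeds $1$ at $0$, and has limit at least $r/p$. Since $r$ is arbitrary, that limit is $\infty$.

(ii) By part (i), $h_q(x)/q<h_p(x)/p$ for $p<q<\infty$. Thus $H/a=R/(a+y)$ decreases in $a$, and so
\[
D:=\frac R{a+y}-R_a\ge0.
\]
Equation \eqref{ric} can be rewritten as $\partial_yR=\kappa R(R-\beta)$. Differentiating twice in $a$ gives
\[
\partial_yR_{aa}-\kappa(2R-\beta)R_{aa}=2\kappa R_a^2+2\kappa_a\big[RR_a+(\beta-R)D\big],
\]
and the right-hand side is positive by \eqref{R}. Since $\partial_y\ln(S/R)=-\kappa(2R-\beta)$, it follows that $SR_{aa}/R$ is increasing in $y$.

Now let $y\to\infty$ with $a$ fixed. Then $S\to0$ and $N\to1$, while $N_a$ and $N_{aa}$ stay bounded by \eqref{NM} and the bound $0<U'\le4/27$. Hence $SR_{aa}/R\to0$, so that $R_{aa}<0$ for all $y>0$. Finally,
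\[
H_{aa}=\kappa R_{aa}-2\kappa_aD<0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tails}]
The derivative of $\ln(G_q/G_p^\alpha)$ is $(\alpha-h_q/h_p)\,h_p$. So part (i) follows from Theorem~\ref{th:haz}(i). By the same theorem, for $x>0$ the quotient
\[
\frac{\ln(2G_q(x))}{\ln(2G_p(x))}=\frac{\int_0^xh_q(u)\dd u}{\int_0^xh_p(u)\dd u}
\]
lies strictly between $\alpha_{p,q}$ and $q/p$. By l'Hospital's rule, it tends to these two values as $x\downarrow0$ and $x\to\infty$, respectively. This proves part (ii). Part (iii) follows from the identity $\ln(G_r(v)/G_r(u))=-\int_u^vh_r(x)\dd x$, together with \eqref{signs} for $n=1$ and Theorem~\ref{th:haz}(ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tp}]
Integrating \eqref{rep} from $p$ to $\infty$ gives
\[
h_p(x)^{-\alpha}=h_\infty(x)^{-\alpha}\exp\Big(\alpha\int_0^\infty e^{-pt}\,\frac{k_x(2t)}t\dd t\Big).
\]
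Expanding the exponential, we see that $h_p(x)^{-\alpha}=\int e^{-pt}\mu(\mathrm dt)$ for a nonnegative measure $\mu$ with support $[0,\infty)$. This proves the first claim. For positive $p_1<\dots<p_n$ and $q_1<\dots<q_n$, the integral form of the Cauchy--Binet formula \cite{karlin} gives
\[
\det\big[h_{p_i+q_j}(x)^{-\alpha}\big]=\int_{t_1<\dots<t_n}\det\big[e^{-p_it_j}\big]\det\big[e^{-q_it_j}\big]\,\mu(\mathrm dt_1)\cdots\mu(\mathrm dt_n).
\]
Both determinants in the integrand are nonzero and have the sign $(-1)^{n(n-1)/2}$, by the strict total positivity of the kernel $e^{st}$. So the integral is positive.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
(i) Let $c_p:=f_p(0)$. Then, as $x\to0$,
\[
G_p(x)=\tfrac12-c_px+\tfrac16c_p(1+1/p)x^3+O(x^5).
\]
Take $(p_1,p_2,p_3)=(2,4,\infty)$ and $(x_1,x_2,x_3)=(0,\delta,2\delta)$. Since $1/c_2=2\sqrt2$, $1/c_4=8/3$ and $1/c_\infty=\sqrt{2\pi}$, one has
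\begin{align*}
\det\big[G_{p_i}(x_j)\big]&=-\frac{c_2c_4c_\infty}{12}
\begin{vmatrix}2\sqrt2&1&1/2\\ 8/3&1&1/4\\ \sqrt{2\pi}&1&0\end{vmatrix}\cdot6\delta^4+O(\delta^6)\\
&=\frac{c_2c_4c_\infty}8\Big(2\sqrt2+\sqrt{2\pi}-\frac{16}3\Big)\delta^4+O(\delta^6).
\end{align*}
This is positive for small $\delta>0$, because $2\sqrt2+\sqrt{2\pi}>2.828+2.506>16/3$. By continuity, it stays positive when $p_3=\infty$ is replaced by a large finite number. Arranging the columns by increasing $s=-x$ interchanges the first and third columns, and so produces a negative minor.

(ii) Put $\varepsilon:=1/y$. By \eqref{Nint}, $N$ extends to an analytic function of $(a,\varepsilon)$ near each point $(a,0)$ with $a>0$, and
\[
N=1-\frac a{2(a+1)}\,\varepsilon+O(\varepsilon^2).
\]
Hence
\begin{equation}\label{exp}
\frac{h_p(x)}x=\frac{a\varepsilon}{(1+a\varepsilon)N}=a\varepsilon\big(1-b(a)\varepsilon+O(\varepsilon^2)\big),\qquad b(a):=a-\frac12+\frac1{2(a+1)}.
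\end{equation}
By analyticity, this expansion may be differentiated. Thus
\[
\partial_a^3\,\frac{h_p(x)}x=-\frac{3\varepsilon^2}{(a+1)^4}+O(\varepsilon^3),
\]
which is negative for large $x$. Consequently $\partial_p^3\ln(G_p(v)/G_p(u))>0$ for large $u$ and all $v>u$, whereas the third derivative of the logarithm of an LCM function is nonpositive.

(iii) For $n\ge2$, expansion \eqref{exp} gives, as $\varepsilon\downarrow0$,
\[
\partial_\varepsilon\big[(-1)^{n-1}\partial_a^n\ln h_p(x)\big]\longrightarrow(-1)^nb^{(n)}(a)=\frac{n!}{2(a+1)^{n+1}}>0.
\]
Since $\varepsilon=2/x^2$ decreases in $x$, the claim follows.
\end{proof}

\end{document}
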